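\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newcommand{\K}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Probabilistic Group Testing with a Constant Number of Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In probabilistic group testing, a random set of $k$ defectives among $n$ items must be identified from pooled tests, with a small probability of error. The optimal number of nonadaptive tests is known at every sparsity. It is also known that two stages of tests reach the counting bound $k\log_2(n/k)$ when $k=n^\theta$ with $\theta<1$. We show that two stages stop being enough inside the regime $k=n/\mathrm{poly}(\log n)$, and we determine the optimal number of tests for every number of stages and every $k=o(n)$ tending to infinity. With two stages the answer is
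\[
(1+o(1))\,k\max\left\{\frac{\log(n/k)}{\log 2},\ \frac{\min\{\log\log n,\ \log(n/k)\}}{\log^2 2}\right\},
\]
while three stages always reach the counting bound. A third stage is therefore needed once $k$ passes $n/(\log n)^{1/\log 2+o(1)}$. For $k=\Omega(n/\log n)$ we find the two-stage optimum to within $o(k)$ tests. The lower bound allows arbitrary designs in both stages and holds for any fixed error probability below 1. The matching schemes run in polynomial time.
\end{abstract}

\section{Introduction}

Group testing asks us to find an unknown set $\K$ of ``defective'' items in a population of size $n$. A test is a subset $t$ of the items. It is positive if $t\cap\K\neq\emptyset$ and negative otherwise. In \emph{probabilistic group testing} (PGT) the set $\K$ is random, with about $k$ elements, and it must be recovered exactly except with a small probability.

Tests take time, so they are run in parallel batches called \emph{stages}. The tests of a stage may depend in any way on the results of earlier stages. Nonadaptive testing is the case of one stage, and the procedure of Dorfman \cite{dorfman} that started the subject has two. However many stages are used, the \emph{counting bound} says that $(1-o(1))k\log_2(n/k)$ tests are necessary. The basic question is how close to this bound one can get with a given number of stages.

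For one stage the answer is known. For more stages it is known when $k=n^\theta$, where a second stage already gives all the benefit of full adaptivity. Those two-stage schemes first find most of the defectives and then search for the remainder nonadaptively. However, nonadaptive search costs about $\log n$ tests per defective, and at $k=\Theta(n/\log n)$, the regime studied by Flodin and Mazumdar \cite{flodin}, it loses its advantage over individual testing. This suggests looking at what a second stage can do in and around that regime. We prove that the cost cannot be avoided by any two-stage scheme. It produces a term of order $k\log\log n$ in the optimal number of tests, and we find the constant in this term.

\subsection{Related Work}

The survey \cite{survey} gives general background. We discuss only noiseless tests.

For nonadaptive PGT with $k=n^\theta$, the optimal constant was determined by Coja-Oghlan et al.\ \cite{coja}, following \cite{johnson}. Aldridge \cite{aldridge-individual} showed that individual testing is optimal when $k=\Theta(n)$. Flodin and Mazumdar \cite{flodin} bounded the constant for $k=\lambda n/\log n$ and conjectured that individual testing becomes suboptimal exactly at $\lambda=\log^2 2$. Bay, Price and Scarlett \cite{bay} proved this, as part of the general formula
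\begin{equation}\label{eq:onestage}
(1+o(1))\min\left\{n,\ \max\left\{\frac{k\log(n/k)}{\log 2},\ \frac{k\log k}{\log^2 2}\right\}\right\}
\end{equation}
for the optimal number of nonadaptive tests.

Damaschke and Muhammad \cite{damaschke} asked for the least number of stages with which the counting bound can be reached with small error. They showed that four suffice for all $k=o(n)$, and that two suffice when $k$ grows slowly. Scarlett \cite{scarlett} reduced the number to two for $k=\Theta(n^\theta)$ with any $\theta\in(0,1)$, and a polynomial-time version appears in \cite{coja}. We know of no earlier lower bound that separates two stages from the counting bound in small-error PGT with $k=o(n)$.

Such a separation is known when no error at all is allowed and the mean number of tests is counted. Improving on Berger and Levenshtein \cite{berger}, M\'ezard and Toninelli \cite{mezard} proved a lower bound of $(1-o(1))k\log(n/k)/\log^2 2$ in that model, and matched it for $\theta>1/2$. Aldridge \cite{aldridge-conservative} gave related bounds at constant prevalence. These arguments use the fact that a zero-error second stage has to test every undetermined item by itself. This fails when a small error is allowed, and by \cite{scarlett} so does the bound. Our lower bound takes its estimate for the first stage from \cite{mezard,aldridge-individual,aldridge-conservative}, and its main new part is the treatment of an arbitrary pooled second stage.

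\subsection{Priors and Schemes}

Write $p=k/n$. Under the \emph{i.i.d.\ prior} each item is defective independently with probability $p$. Under the \emph{combinatorial prior} $\K$ is a uniformly random set of size $k$. Our two main theorems hold for both. We assume throughout that $p\to0$ and $k\to\infty$ as $n\to\infty$. Call $\K$ \emph{typical} if $\big||\K|-k\big|\le k^{2/3}$. This has probability $1-o(1)$ under either prior.

Fix $\epsilon\in(0,1)$. We let $T_r$ be the least $T$ for which some $r$-stage scheme, possibly randomized, never uses more than $T$ tests in total and outputs $\K$ with probability at least $1-\epsilon$. A scheme may give up when it would otherwise exceed its budget, and this counts as an error.

A deterministic scheme has at most $2^T$ outputs, and each typical set has probability at most $p^{k-k^{2/3}}$. Averaging over any randomness in the scheme gives the counting bound
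\begin{equation}\label{eq:counting}
T_r\ge(1-o(1))\,k\log_2(1/p)\qquad\text{for every } r.
\end{equation}

\subsection{Notation and Results}

We use the following conventions.
\begin{itemize}
\item $\log$ is the natural logarithm, and $\ell=\log^2 2$.
\item $q=1-p$ and $k^+=k+k^{2/3}$.
\item $\Lambda=\min\{\log n,\ \ell/p\}$.
\item An item is \emph{disguised} in a family of tests if every test of the family that contains it also contains some other item that is defective. The item itself may or may not be defective.
\item ``With high probability'' means with probability $1-o(1)$.
\end{itemize}

Our first result, together with \eqref{eq:onestage}, gives the optimal number of tests for every number of stages.

\begin{theorem}\label{thm:main}
Let $p\to0$ and $k\to\infty$. For either prior and every fixed $\epsilon\in(0,1)$,
\[
T_2=(1+o(1))\,k\max\left\{\frac{\log(1/p)}{\log2},\ \frac{\min\{\log\log n,\ \log(1/p)\}}{\log^2 2}\right\},
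\]
and $T_r=(1+o(1))\,k\log_2(1/p)$ for every $r\ge3$. For each fixed $\delta>0$, these values are attained within a factor $1+\delta$ by randomized schemes running in time polynomial in $n$.
\end{theorem}

In particular, two stages reach the counting bound if and only if
\[
\liminf_{n\to\infty}\frac{\log(n/k)}{\log\log n}\ \ge\ \frac1{\log2}=1.4426\ldots
\]
From the regime $p=\lambda/\log n$ upward we also obtain the next term.

\begin{theorem}\label{thm:second}
Let $p\to0$ and $p=\Omega(1/\log n)$. For either prior and every fixed $\epsilon\in(0,1)$,
\[
T_2=\frac{k}{\log^2 2}\left(1+\log\min\left\{\log n,\ \frac{\log^2 2}{p}\right\}+o(1)\right).
\]
\end{theorem}

The upper bounds are proved in Section~\ref{sec:ub} and the lower bounds in Section~\ref{sec:lb}.

\section{Upper Bounds with Constant Tests-Per-Item Designs}\label{sec:ub}

In this section $\K$ is a fixed set, and probabilities refer to the random choice of the tests. All estimates are uniform over typical $\K$, so they apply under both priors.

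We need two different first stages. The first finds all but a prescribed fraction of the defectives by exhaustive search in small blocks. The second is used when $p=\Omega(1/\log n)$, and it identifies most of the defectives with certainty.

\subsection{Preliminaries}

An \emph{$(L,m)$ design} consists of $L$ layers with $m$ tests each. In each layer every item joins one uniformly random test, and all these choices are independent. This is the constant tests-per-item design of \cite{aldridge-conservative}, a close relative of the design used in \cite{johnson,flodin}. For real $d>0$ put
\[
m(d)=\lceil d/\log2\rceil+1.
\]
Since $1-1/m\ge e^{-1/(m-1)}$, we have
\begin{equation}\label{eq:half}
(1-1/m(d))^h\ge 1/2\qquad\text{for } 0\le h\le d.
\end{equation}

The COMP decoder \cite{chan} outputs the items that lie in no negative test. Its output consists of $\K$ and the disguised nondefectives.

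\begin{lemma}\label{lem:comp}
If there are at most $d$ defectives, then each item is disguised in an $(L,m(d))$ design with probability at most $2^{-L}$. Hence COMP on at most $n$ items fails with probability at most $n2^{-L}$.
\end{lemma}
\begin{proof}
By \eqref{eq:half}, in each layer the item shares its test with another defective with probability at most $1/2$. The layers are independent.
\end{proof}

We also use McDiarmid's inequality \cite{mcdiarmid}. If $F$ is a function of $N$ independent variables, and changing any one of them changes $F$ by at most $c$, then each of $\Pr[F\ge\E F+x]$ and $\Pr[F\le\E F-x]$ is at most $\exp(-2x^2/(Nc^2))$.

\subsection{Decoding a Small Block}

We show that, at any rate below the counting bound, the decoding error in a block decays almost as fast as the probability $2^{-L}$ in Lemma~\ref{lem:comp}. The proof uses Gallager's bounding method \cite{gallager}, which was applied to group testing in \cite{atia}, among other places. It rests on the following estimate for a single layer.

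\begin{lemma}\label{lem:layer}
For each $\gamma\in(0,1/4)$ there are constants $K_0$ and $\rho_1,\rho_2\in(0,1]$ with the following property. Let $K\ge K_0$, $1\le j\le h\le K$ and $m=m(K)$. Place $h$ items independently and uniformly in $m$ tests. Let $a$ be the number of tests missed by the first $h-j$ items, let $b$ be the number missed by all $h$ items, and let $X=\binom ab$. Then for at least one $\rho\in\{\rho_1,\rho_2\}$,
\[
e^{(1-\gamma)\rho j}\,\E[X^{-\rho}]\le \tfrac12+\gamma .
\]
\end{lemma}
\begin{proof}
We may assume $K\le m\le 2K$. By \eqref{eq:half} we have $\E a\ge\E b\ge m/2$. For any $\eta>0$, McDiarmid's inequality gives
\begin{equation}\label{eq:ab}
\Pr\big[\,|a-\E a|>\eta m\ \text{ or }\ |b-\E b|>\eta m\,\big]\le4e^{-2\eta^2K}.
\end{equation}
Put $\eta_1=\gamma/8$ and $\rho_1=\eta_1^2$, and choose $\alpha\in(0,\eta_1]$ with $(4\alpha)^{\rho_1}\le\eta_1$.

\emph{Case $j\le\alpha K$.} Condition on the positions of the first $h-j$ items, and suppose that $a\ge(1/2-\eta_1)m$. Let $v=a-b$. Since $v\le j\le\alpha m$ and $a\ge m/4$,
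\[
X=\binom av\ge(a/j)^v\ge(4\alpha)^{-v},
\]
so $X^{-\rho_1}\le\eta_1^v$. Now place the last $j$ items one at a time. Whatever has happened before, each lands in an empty test, and so increases $v$, with probability at least $(a-j)/m\ge1/2-2\eta_1$. The conditional mean of $\eta_1^v$ is therefore at most $(1/2+3\eta_1)^j$. For the remaining values of $a$ we use $X\ge1$ and \eqref{eq:ab}. This gives
\[
e^{\rho_1j}\,\E[X^{-\rho_1}]\le\big(e^{\rho_1}(\tfrac12+3\eta_1)\big)^j+4e^{-\eta_1^2K}.
\]
Here $e^{\rho_1}(1/2+3\eta_1)\le1/2+4\eta_1=1/2+\gamma/2<1$, so the right side is at most $1/2+\gamma$ for large $K$.

\emph{Case $j>\alpha K$.} Let $H(z)=-z\log z-(1-z)\log(1-z)$. On $[1/2,1]$ the function $H(z)+2z\log z$ is concave and vanishes at both endpoints, so $H(z)\ge-2z\log z$ there. Take $z=\E b/\E a=(1-1/m)^j$, which is at least $1/2$ by \eqref{eq:half}. Then
\[
\E a\cdot H(\E b/\E a)\ \ge\ -2\,\E b\cdot\log z\ \ge\ m\cdot\frac jm=j.
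\]
The function $(x,y)\mapsto xH(y/x)$, with value $0$ at the origin, is uniformly continuous on $\{0\le y\le x\le1\}$. Choose $\eta_2\in(0,1]$ so that moving each coordinate by at most $\eta_2$ changes it by at most $\gamma\alpha/8$. Outside the event in \eqref{eq:ab} with $\eta=\eta_2$, we then have, for large $K$,
\[
\log X\ \ge\ aH(b/a)-\log(a+1)\ \ge\ j-\frac{\gamma\alpha m}{8}-\log(m+1)\ \ge\ (1-\gamma/2)j.
\]
With $\rho_2=\eta_2^2$ it follows that
\[
e^{(1-\gamma)\rho_2j}\,\E[X^{-\rho_2}]\le e^{-\gamma\rho_2\alpha K/2}+4e^{-\eta_2^2K},
\]
which is at most $1/2$ for large $K$.
\end{proof}

Call a set of items \emph{consistent} if it would produce the observed results were it the defective set.

\begin{lemma}\label{lem:block}
For each $\gamma\in(0,1/4)$ there are constants $K_0$ and $C$ with the following property. Let $K\ge K_0$. Apply an $(L,m(K))$ design to at most $N$ items, of which at most $K$ are defective, and suppose that
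\[
\log N+C\log K\le(1-\gamma)L .
\]
Then with probability at least $1-2K(1/2+\gamma)^L$, the defective set is the unique smallest consistent set.
\end{lemma}
\begin{proof}
Take $K_0,\rho_1,\rho_2$ from Lemma~\ref{lem:layer}, and let $C=1/\min\{\rho_1,\rho_2\}$. Let $S$ be the defective set and $h=|S|$.

Suppose that $S'\ne S$ is consistent and $|S'|\le h$. If $S'\subset S$, then some defective is disguised. By Lemma~\ref{lem:comp} this has probability at most $K2^{-L}$. Otherwise, add elements of $S$ to $S'$ until it has size $h$, which keeps it consistent. The result has the form $(S\setminus J)\cup J'$, where $J\subseteq S$, $J'\cap S=\emptyset$ and $|J|=|J'|=j\ge1$.

Fix $J$ and $J'$, and condition on the positions of the items of $S$. In layer $i$, let $a_i$ be the number of tests missed by $S\setminus J$ and $b_i$ the number missed by $S$. Consistency requires that, among these $a_i$ tests, $J'$ misses exactly the $b_i$ negative ones. All subsets of size $b_i$ are equally likely to be the set that $J'$ misses. So the probability of this is at most $1/X_i$, where $X_i=\binom{a_i}{b_i}$.

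The $X_i$ are independent copies of the variable $X$ in Lemma~\ref{lem:layer}. Let $\rho$ be as given there. We take a union bound over $J'$ under the conditioning, use $\min\{1,x\}\le x^\rho$, and then sum over $J$. The probability that some pair $J,J'$ of size $j$ gives a consistent set is at most
\[
K^j\,\E\min\Big\{1,\ N^j\prod_{i=1}^L X_i^{-1}\Big\}
\le (NK^{1/\rho})^{\rho j}\big(\E[X^{-\rho}]\big)^L
\le\big(e^{(1-\gamma)\rho j}\,\E[X^{-\rho}]\big)^L\le(\tfrac12+\gamma)^L .
\]
There are at most $K$ values of $j$.
\end{proof}

\subsection{A First Stage That Misses Few Defectives}

\begin{lemma}\label{lem:list}
Fix $\delta>0$, and let $R=R(n)\ge2$ satisfy $\log R=o(k)$. For large $n$ there is a randomized nonadaptive scheme with at most
\[
(1+\delta)\,k\max\left\{\frac{\log(1/p)}{\log2},\ \frac{\log R}{\ell}\right\}
\]
tests that outputs a set $\widehat\K$ of size at most $2k$, such that $\E|\K\setminus\widehat\K|\le k/R$ for every typical $\K$. Its running time is $\mathrm{poly}(n)\cdot(3K/p)^K$ for some $K=O(\log R)$.
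\end{lemma}
\begin{proof}
Choose $\gamma\in(0,1/4)$ so small that
\[
(1-\gamma)(1+\delta/2)>1,\qquad(1/2+\gamma)^{1+\delta/2}<1/2,\qquad(1+\gamma)^2(1+\delta/2)<1+\delta .
\]
Take $K_0$ and $C$ from Lemma~\ref{lem:block}. Enlarge $K_0$ to an integer such that $m(K)\le(1+\gamma)K/\log2$ for all $K\ge K_0$. Set
\[
K=\max\{K_0,\lceil3\gamma^{-2}\log(8R)\rceil\},\qquad
L_0=\max\{\log(1/p),\log_2R\},\qquad L=\lceil(1+\delta/2)L_0\rceil .
\]
Note that $L_0\to\infty$, $K=O(L_0)$ and $K=o(k)$.

Assign each item independently and uniformly to one of $\beta=\lceil(1+\gamma)k^+/K\rceil$ blocks, and apply an independent $(L,m(K))$ design to each block. In each block with at most $N=3K/p$ items, examine all sets of size at most $K$ and select a smallest consistent one, if there is any. Let $\widehat\K$ be the union of the selected sets. Then $|\widehat\K|\le\beta K\le2k$, and the running time is as stated. For large $n$ the number of tests is
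\[
\beta\,m(K)\,L\le(1+o(1))(1+\gamma)^2(1+\delta/2)\frac{kL_0}{\log2}\le(1+\delta)\frac{kL_0}{\log 2}.
\]

Fix a defective item. The number of other defectives in its block is binomial with mean at most $K/(1+\gamma)$. The number of other items in its block is binomial with mean at most $K/p$. By the Chernoff bound, the block has more than $K$ defectives or more than $N$ items with probability at most $2e^{-\gamma^2K/3}\le1/(4R)$. If neither happens, Lemma~\ref{lem:block} applies, because
\[
\log N+C\log K=\log(1/p)+O(\log L_0)\le(1-\gamma)L .
\]
The block is then decoded wrongly with probability at most $2K(1/2+\gamma)^L=o(2^{-L_0})$, which is at most $1/(4R)$ for large $n$. So each defective is missed with probability at most $1/(2R)$, and there are at most $2k$ defectives.
\end{proof}

\subsection{A First Stage That Certifies Most Defectives}

For Theorem~\ref{thm:second} we cannot afford to retest $k$ suspected defectives one by one. We use the DD rule of \cite{abj} instead. After the first stage, define the following sets.
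\begin{itemize}
\item $P$ is the set of items in no negative test. The set $G=P\setminus\K$ consists of the disguised nondefectives.
\item $D$ is the set of items that are the only member of $P$ in some test. All of them are defective.
\item $U_0$ is the set of items of $P\setminus D$ all of whose tests meet $D$. All of them are disguised.
\item $U_1=P\setminus(D\cup U_0)$.
\end{itemize}
The sets $P$, $D$, $U_0$ and $U_1$ can be computed from the results.

\begin{lemma}\label{lem:dd}
Let $k\ge n^{\Omega(1)}$ and $Q=\Theta(1/p)$. There is an $(L,m)$ design with $(k/\ell)\log Q+o(k)$ tests such that, for every typical $\K$:
\begin{enumerate}
\item[(a)] $\E|G|\le n/Q$, and $|G|\le(1+o(1))n/Q$ with high probability;
\item[(b)] if $k/Q\to\infty$, then with high probability at most $(1+o(1))k/Q$ defectives are disguised;
\item[(c)] $\E|\K\setminus D|=o(k)$, and $|U_1|=o(k)$ with high probability.
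\end{enumerate}
\end{lemma}
\begin{proof}
Set
\[
L=\lceil\log_2Q\rceil,\qquad f=Q^{-1/L},\qquad\nu=-\log(1-f),\qquad m=\lceil k^+/\nu\rceil+1 .
\]
Then $L\to\infty$, $L=O(\log n)$ and $f=1/2+O(1/L)$. The function $\log z\log(1-z)$ is smooth and symmetric about $1/2$, where its value is $\ell$. Hence
\[
\frac L\nu=\frac{\log Q}{\log f\,\log(1-f)}=\frac{\log Q}{\ell+O(L^{-2})}=\frac{\log Q}{\ell}+o(1),
\]
and $mL=(k/\ell)\log Q+o(k)$.

Let $h=|\K|$, and consider either the class of nondefectives or the class of defectives. In one layer, an item of the class is disguised with probability $f_0=1-(1-1/m)^{h}$ or $f_0=1-(1-1/m)^{h-1}$, respectively. In both cases $f_0\le1-e^{-\nu}=f$. So an item is disguised in the whole design with probability at most $f^L=1/Q$.

Two items of the class share their test in a given layer with probability $1/m$. Given that they do not, both are disguised in that layer with probability
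\[
1-2(1-1/m)^{h'}+(1-2/m)^{h'}\le\big(1-(1-1/m)^{h'}\big)^2\le f_0^2,
\]
where $h'=h$ or $h'=h-2$, respectively. The covariance of their indicators of being disguised in the whole design is therefore at most
\[
(f_0^2+1/m)^L-f_0^{2L}\le(f^2+1/m)^L-f^{2L}=O(L/m)\,Q^{-2}=o(Q^{-2}).
\]
Chebyshev's inequality now gives (a) and (b).

For (c), note that the expected number of positive tests in a layer is $(1+o(1))k/(2\log2)$, which exceeds $0.7k$. Let $\cE$ be the event that every layer has at least $k/2$ positive tests and that $|G|\le C'k$, where $C'$ is a large constant. By McDiarmid's inequality and (a), $\Pr[\cE]=1-o(1)$.

Condition on the positions of the defectives and on the set $G$, and suppose that $\cE$ holds. The positions of the items of $G$ are then uniform on the positive tests, independently over items and layers. A given positive test avoids $G$ with probability at least $(1-2/k)^{C'k}\ge c$, where $c=e^{-3C'}$. So if an item $i$ is the only defective in $v_i$ of its tests, then $i\notin D$ with conditional probability at most $(1-c)^{v_i}$. Without the conditioning, $v_i$ is binomial with $L$ trials and success probability at least $1-f\ge1/3$. Thus
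\[
\E\big[|\K\setminus D|\,\mathbf 1_{\cE}\big]\le k^+(1-c/3)^L .
\]
As $\Pr[\cE]=1-o(1)$, this gives $\E|\K\setminus D|=o(k)$.

Each item of $U_1$ lies in a positive test that avoids $D$. Every such test contains an item of $\K\setminus D$, so there are at most $L|\K\setminus D|$ of them. By Cauchy--Schwarz,
\[
|U_1|\le\sqrt{L\,|\K\setminus D|\,Y},\qquad\text{where } Y=\sum_t|t\cap P|^2\le2\sum_t|t\cap\K|^2+2\sum_t|t\cap G|^2 .
\]
The sum over $|t\cap\K|^2$ has mean at most $L(h+h^2/m)$. On $\cE$, the sum over $|t\cap G|^2$ has conditional mean at most $L(|G|+2|G|^2/k)$. So $\E[Y\mathbf 1_{\cE}]=O(Lk)$. A second use of Cauchy--Schwarz gives
\[
\E\big[|U_1|\mathbf 1_{\cE}\big]=O\big(kL(1-c/3)^{L/2}\big)=o(k),
\]
and Markov's inequality completes the proof.
\end{proof}

\subsection{Combining the Stages}

Parts (b) and (c) below follow the plan of \cite{scarlett}: the suspected defectives are retested, and the missed ones are sought among the other items.

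\begin{theorem}\label{thm:ub}
Fix $\delta>0$ and $\epsilon\in(0,1)$. For large $n$ the following bounds are attained by polynomial-time randomized schemes.
\begin{enumerate}
\item[(a)] If $p=\Omega(1/\log n)$, then $T_2\le(k/\ell)(1+\log\Lambda+\delta)$.
\item[(b)] $T_2\le(1+2\delta)\,k\max\{\log_2(1/p),\ (\log\log n)/\ell\}$.
\item[(c)] $T_3\le(1+2\delta)\,k\log_2(1/p)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\K$ is typical, which adds $o(1)$ to the error probability.

(a) Here $\Lambda=\Theta(1/p)$. For the first stage use Lemma~\ref{lem:dd} with $Q=\Lambda$. It suffices to finish, with high probability, using $(1+o(1))k/\ell$ further tests.

If $\Lambda=\ell/p$, test each item of $P\setminus D=G\cup(\K\setminus D)$ by itself. With high probability there are at most $(1+o(1))k/\ell$ such items.

Otherwise $\Lambda=\log n$. Test each item of $U_1$ by itself, which takes $o(k)$ tests with high probability. By Lemma~\ref{lem:dd}(b), there is a deterministic $d=(1+o(1))k/\log n$ such that $U_0$ contains at most $d$ defectives with high probability. Apply a fresh $(\lceil\log_2(n\log n)\rceil,m(d))$ design to $U_0$ and decode it by COMP. This takes $(1+o(1))k/\ell$ tests, and by Lemma~\ref{lem:comp} it fails with probability $o(1)$.

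(b) Let $\sigma=\log n/\log(1/p)$, so that $1\le\sigma\le1+\log k$ for large $n$. Let $A\ge2$ be a constant. For the first stage use Lemma~\ref{lem:list} with $R=A\sigma$. Since $R\le\log n$ for large $n$, this takes at most $(1+\delta)k\max\{\log_2(1/p),(\log\log n)/\ell\}$ tests. By Markov's inequality, with probability at least $1-\epsilon/2$ there are at most $d=2k/(\epsilon R)$ defectives outside $\widehat\K$.

In the second stage, test each item of $\widehat\K$ by itself. Apply a fresh $(\lceil2\log_2n\rceil,m(d))$ design to the other items, and decode it by COMP. The total error probability is at most $\epsilon/2+o(1)$. The second stage uses
\[
O\left(\frac{k\log(1/p)}{\epsilon A}\right)+O(k+\log n)
\]
tests, with absolute implied constants. Since $\log n=\log k+\log(1/p)$, the last term is $o(k\log(1/p))$. So the second stage uses at most $\delta k\log_2(1/p)$ tests if $A$ is large enough. The running time is polynomial because, for $K=O(\log R)$,
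\[
K\log(3K/p)=O\left(\frac{\log(A\sigma)}{\sigma}\log n\right)+O(K\log (3K))=O(\log n).
\]

(c) Use Lemma~\ref{lem:list} with $R=A$, and define $d=2k/(\epsilon R)$ as before. In the second stage, test each item of $\widehat\K$ by itself, and apply a fresh $(\lceil\log_2(1/p)\rceil,m(d))$ design to the other items. Suppose that these include at most $d$ defectives. By Lemma~\ref{lem:comp}, the expected number of nondefectives among them that are disguised in this design is at most $np=k$. With probability at least $1-\epsilon/4$, at most $d+4k/\epsilon$ of these items therefore lie in no negative test. The third stage tests those individually.

The error probability is at most $3\epsilon/4+o(1)$. The last two stages use $O(k\log(1/p)/(\epsilon A))+o(k\log(1/p))$ tests, and we again take $A$ large.
\end{proof}

\section{A Matching Lower Bound for Two Stages}\label{sec:lb}

In this section we use the i.i.d.\ prior, and we assume that $p\to0$ and $p\ge1/\log^2n$. We consider a two-stage scheme with a budget of $T\le n$ tests. By fixing its randomness in the best way, we may take it to be deterministic.

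The argument has two parts. A first stage with $T'$ tests leaves roughly $ne^{-\ell T'/k}$ or more items disguised. The second stage must then spend about $\min\{1,(p\log n)/\ell\}$ tests for each of them, as if they formed a fresh nonadaptive instance. The second part needs care. The set of disguised items is not determined by the results, the items are dependent given the results, and the second stage is chosen with those results in hand.

We use Harris's inequality \cite{harris}. An event is \emph{increasing} if it is preserved when more items are made defective. Under a product measure, any two increasing events satisfy $\Pr[\cA\cap\cB]\ge\Pr[\cA]\Pr[\cB]$.

\subsection{Why One Disguised Defective Is Enough}

\begin{lemma}\label{lem:map}
If $p<1/2$, the success probability of a deterministic two-stage scheme is at most the probability that no defective is disguised in both stages.
\end{lemma}
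\begin{proof}
We may assume that the scheme outputs a most probable set given all the results, since this maximizes the success probability. Suppose that $i\in\K$ is disguised in both stages. Then $\K\setminus\{i\}$ gives the same first-stage results as $\K$. It therefore leads to the same second-stage tests, and it gives the same results on them. It is strictly more probable than $\K$, so the output is not $\K$.
\end{proof}

Next we remove large tests and very frequent items from the first stage, as is done for nonadaptive designs in \cite{coja,bay,flodin}. Put $s=\lceil\log^4n\rceil$, and note that
\begin{equation}\label{eq:s}
q^s\le e^{-\log^2n}=n^{-\omega(1)},\qquad n/s=o(k).
\end{equation}
Delete the first-stage tests with more than $s$ items, and run the scheme as though they were positive. (If the resulting outcome is impossible, the scheme stops.) This changes the success probability by at most $nq^s$.

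At most $n/s$ items lie in more than $s^2$ of the remaining first-stage tests. Fix the statuses of these items so as to maximize the conditional success probability. In either stage, a test containing a fixed defective can now be omitted, and fixed nondefectives can be dropped from the other tests. We obtain a scheme for the remaining items, still with budget $T$, whose success probability is at least the original one minus $n^{-\omega(1)}$.

From now on we work with this \emph{reduced scheme}. It has $n'\ge n-n/s$ items, each defective independently with probability $p$. Its first stage has $T'$ tests, each of size at most $s$, and each item is in at most $s^2$ of them. Its second stage has at most $T-T'$ tests, whatever the first-stage results.

\subsection{Lower Bounding the Number of Disguised Items}

For a family $\cT$ of nonempty tests, define the \emph{weight} of an item $i$ by
\[
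w(i)=\sum_{t\in\cT:\ i\in t}-\log\big(1-q^{|t|-1}\big)\ \in[0,\infty].
\]
Put $B=\ell/p+\log(1/p)$. The next estimate is essentially that of \cite{mezard,aldridge-individual}.

\begin{lemma}\label{lem:weight}
Under the i.i.d.\ prior, item $i$ is disguised in $\cT$ with probability at least $e^{-w(i)}$. If $\cT$ has $u$ tests of size one, and $I$ is the set of items in no such test, then
\[
\sum_{i\in I}w(i)\le(|\cT|-u)B .
\]
\end{lemma}
\begin{proof}
The first claim is Harris's inequality, applied to the events that $t\setminus\{i\}$ contains a defective. For the second, consider a test of size $x\ge2$, and let $z=q^{x-1}\le q$. Its total contribution to the weights is
\[
-x\log(1-z)=\frac{\log z\,\log(1-z)}{\log(1/q)}-\log(1-z)\le\frac\ell p+\log\frac1p .
\]
Here we used $\log(1/q)\ge p$ and the standard fact that $\log z\log(1-z)$ is maximized on $(0,1)$ at $z=1/2$.
\end{proof}

Let $Z$ be the number of items disguised in the first stage of the reduced scheme.

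\begin{lemma}\label{lem:first}
For every $\kappa\ge1$,
\[
T'+\frac{\E Z}{\kappa}\ \ge\ n'\,\frac{1+\log(B/\kappa)}{B}.
\]
Moreover, $Z\ge\E Z-n^{2/3}$ with probability $1-n^{-\omega(1)}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:weight} to the first stage. Since $u\ge n'-|I|$,
\[
T'+\frac{\E Z}{\kappa}\ \ge\ (n'-|I|)+\sum_{i\in I}\left(\frac{w(i)}B+\frac{e^{-w(i)}}\kappa\right).
\]
The minimum of $w/B+e^{-w}/\kappa$ over all real $w$ is $(1+\log(B/\kappa))/B$. Taking $w=0$ shows that this minimum is at most $1$. So every item, in $I$ or not, contributes at least this amount.

Changing the status of one item changes $Z$ by at most $s^3$. By McDiarmid's inequality, $\Pr[Z<\E Z-n^{2/3}]\le\exp(-2n^{1/3}/s^6)$.
\end{proof}

\subsection{Lower Bounding the Cost of the Second Stage}

Fix $\gamma\in(0,1)$, and set
\[
\kappa=\max\left\{1,\ \frac{B}{(1-\gamma)\log n}\right\}.
\]
The next lemma says that each second-stage test can deal with only about $\kappa$ disguised items. The nonadaptive arguments of \cite{coja,bay,flodin} select one set of well-separated items. We cannot select such a set among the disguised items, since conditioning on which items are disguised would destroy the monotonicity that we need. We therefore partition all the relevant items into a few well-separated sets and treat every one of them.

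\begin{lemma}\label{lem:secondstage}
Uniformly over first-stage results $y$ of positive probability,
\[
\Pr\big[\,Z\ge\kappa(T-T')+2n/s\ \text{ and no defective is disguised in both stages}\ \big|\ y\,\big]\le n^{-\omega(1)} .
\]
\end{lemma}
\begin{proof}
Fixing $y$ fixes the second-stage tests. Let $P$ be the set of items in no negative first-stage test. It contains all defectives and all items disguised in the first stage. Let $\mu$ be the i.i.d.\ prior on $P$, and let $\cU$ be the increasing event that every first-stage test reported positive in $y$ contains a defective. Given $y$, the statuses on $P$ have law $\mu(\,\cdot\mid\cU)$.

\emph{Step 1: trimming the second stage.} Call a second-stage test $t$ \emph{large} if $|t\cap P|>s$. Under $\mu$, a large test has fewer than two defectives with probability at most $(s+1)q^s$. By Harris's inequality the same bound holds given $\cU$. So, except with conditional probability $n(s+1)q^s=n^{-\omega(1)}$, every large test contains at least two defectives.

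Let $P'$ be the set of items of $P$ that lie in at most $s^2$ second-stage tests that are not large. Counting incidences gives $|P\setminus P'|\le n/s$. Let $\cT$ be the family of nonempty sets $t\cap P'$, where $t$ runs over the second-stage tests that are not large. If every large test contains two defectives, then any item of $P'$ that is disguised in $\cT$ is disguised in the second stage.

\emph{Step 2: many disguised items have small weight.} Call $i\in P'$ \emph{light} if its weight with respect to $\cT$ is at most $(1-\gamma)\log n$. This property depends only on $y$. If $\cT$ has $u$ tests of size one, Lemma~\ref{lem:weight} shows that the number of items of $P'$ that are not light is at most
\[
u+\frac{(|\cT|-u)B}{(1-\gamma)\log n}\le\kappa(T-T').
\]
Hence, if $Z\ge\kappa(T-T')+2n/s$, then at least $n/s$ light items are disguised in the first stage.

\emph{Step 3: separating the light items.} Join two items of $P$ by an edge if they share a first-stage test or a test of $\cT$. This graph has maximum degree at most $2s^3$, so a ball of radius three has at most $\chi=27s^9$ vertices. Greedy coloring partitions the light items into at most $\chi$ classes, such that any two items in a class are at distance at least four. The partition depends only on $y$. If at least $n/s$ light items are disguised in the first stage, then some class contains at least $n/(s\chi)$ of them.

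\emph{Step 4: one class.} Fix a class $W$. For $i\in W$, let $N_i$ consist of $i$ and its neighbors. These sets are disjoint, and no first-stage test meets two of them. Condition further on the statuses of all items outside $\bigcup_{i\in W}N_i$. The event $\cU$ then becomes an intersection of increasing events $\cU_i$, where $\cU_i$ depends only on $N_i$. Thus the configurations on the sets $N_i$ are conditionally independent, with laws $\mu(\,\cdot\mid\cU_i)$.

Let $\cA_i$ be the event that $i$ is disguised in the first stage. Let $\cB_i$ be the event that $i$ is defective and disguised in $\cT$. Both are increasing and depend only on $N_i$. Under $\mu$, whether $i$ is disguised is independent of its own status. So, whenever $\mu(\cA_i\cap\cU_i)>0$, Harris's inequality and Lemma~\ref{lem:weight} give
\[
\mu(\cB_i\mid\cA_i\cap\cU_i)\ \ge\ \mu(\cB_i)\ \ge\ p\,n^{\gamma-1}.
\]
Now reveal which of the events $\cA_i$, $i\in W$, occur. The configurations on the sets $N_i$ remain independent, and for each $i$ for which $\cA_i$ occurs, $\cB_i$ has conditional probability at least $pn^{\gamma-1}$. Therefore the probability that at least $n/(s\chi)$ of the events $\cA_i$ occur, but no event $\cA_i\cap\cB_i$ does, is at most
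\[
\exp\left(-\frac{p\,n^\gamma}{s\chi}\right).
\]
This bound does not depend on the statuses outside $\bigcup N_i$, so it also holds given $y$ alone.

Since $1/p$, $s$ and $\chi$ are at most polylogarithmic in $n$, the bound is still $n^{-\omega(1)}$ after summing over the classes. Together with Steps 1--3, this proves the lemma.
\end{proof}

\subsection{Combining the Bounds}

\begin{theorem}\label{thm:lb}
Let $p\to0$ with $p\ge1/\log^2n$, and fix $\delta>0$. Under either prior, every two-stage scheme with
\[
T\le\frac k\ell\,(1+\log\Lambda-\delta)
\]
tests has success probability at most $n^{-\omega(1)}$.
\end{theorem}
\begin{proof}
Consider first the i.i.d.\ prior. Since $\Lambda\le1/p$, we have $T=o(n)$, so we may pass to the reduced scheme. Choose $\gamma\in(0,1)$ with $\log(1-\gamma)\ge-\delta/2$. Then
\[
B/\kappa=\min\{B,(1-\gamma)\log n\}\ge(1-\gamma)\Lambda .
\]
We also have $n'/B=(k/\ell)\big(1-O(p\log(1/p))-O(1/s)\big)$. Both error terms tend to zero even after multiplication by $1+\log\Lambda$. By Lemma~\ref{lem:first},
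\[
T'+\frac{\E Z}\kappa\ \ge\ \frac k\ell\big(1+\log\Lambda-\delta/2-o(1)\big)\ \ge\ T+\frac{\delta k}{3\ell}
\]
for large $n$. As $\kappa\ge1$, this gives $\E Z\ge\kappa(T-T')+\delta k/(3\ell)$.

By \eqref{eq:s}, $2n/s+n^{2/3}=o(k)$. So the second part of Lemma~\ref{lem:first} shows that $Z\ge\kappa(T-T')+2n/s$ with probability $1-n^{-\omega(1)}$. By Lemma~\ref{lem:secondstage}, some defective is disguised in both stages with probability $1-n^{-\omega(1)}$. Lemma~\ref{lem:map} now gives the claim.

For the combinatorial prior, $k$ is an integer and is a most likely value of $|\K|$ under the i.i.d.\ prior. So $|\K|=k$ has probability at least $1/(n+1)$ under the i.i.d.\ prior, and conditioning on this event gives the combinatorial prior. The success probability thus grows by a factor of at most $n+1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:second}]
Theorem~\ref{thm:second} follows from Theorem~\ref{thm:ub}(a) and Theorem~\ref{thm:lb}. The statement for $r\ge3$ follows from Theorem~\ref{thm:ub}(c) and \eqref{eq:counting}.

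It remains to prove the formula for $T_2$ in Theorem~\ref{thm:main}. By passing to subsequences we may treat the ranges of $p$ below separately. Note that
\[
1+\log\Lambda=(1+o(1))\min\{\log\log n,\log(1/p)\}.
\]
The upper bound is Theorem~\ref{thm:ub}(a) when $p\ge1/\log n$, and Theorem~\ref{thm:ub}(b) otherwise. When $p\ge1/\log^2n$, the lower bound follows from \eqref{eq:counting} and Theorem~\ref{thm:lb}. When $p<1/\log^2n$, the first term of the maximum is the larger one, because $2>1/\log2$, and \eqref{eq:counting} suffices.
\end{proof}

\section{Conclusion and Discussion}

We have determined the optimal number of tests in PGT, to first order, for two or more stages and every sublinear $k$ tending to infinity. Together with \eqref{eq:onestage}, this tells us how many stages are needed to reach the counting bound. One stage is enough up to $k=n^{\theta_0}$, where $\theta_0=\log2/(1+\log2)$. Two are enough up to $k=n/(\log n)^{1/\log2}$. Beyond that point three are necessary and sufficient. Both boundaries hold up to $o(1)$ in the exponent. Table~\ref{tab:compare} compares the three cases in the mildly sublinear regime.

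\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
$p=(\log n)^{-a}$ & $T_1$ (from \cite{bay}) & $T_2$ & $T_r$, $r\ge3$\\
\midrule
$0<a\le1$ & $n$ & $(a/\log^2 2)\,k\log\log n$ & $(a/\log 2)\,k\log\log n$\\
$1<a<1/\log2$ & $k\log n/\log^2 2$ & $(1/\log^2 2)\,k\log\log n$ & $(a/\log 2)\,k\log\log n$\\
$a\ge1/\log2$ & $k\log n/\log^2 2$ & $(a/\log 2)\,k\log\log n$ & $(a/\log 2)\,k\log\log n$\\
\bottomrule
\end{tabular}
\caption{The optimal number of tests for fixed $a$, up to a factor $1+o(1)$.}
\label{tab:compare}
\end{table}

In the range of Theorem~\ref{thm:second}, formula \eqref{eq:onestage} reads $T_1=(1+o(1))k\Lambda/\ell$. Measured in units of $k/\ell$ tests, a second stage thus replaces the cost $\Lambda$ by $1+\log\Lambda$. For $p=\lambda/\log n$ we get
\[
T_2=\frac{k}{\log^2 2}\left(\log\log n+1-\max\left\{0,\log\frac{\lambda}{\log^2 2}\right\}+o(1)\right).
\]
The crossover at $\lambda=\log^2 2$ from \cite{flodin,bay} reappears here in the second-order term. Below it, an optimal second stage must pool its items.

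Theorem~\ref{thm:second} allows $p$ to tend to zero arbitrarily slowly, so it also describes the linear regime at low prevalence. Under the i.i.d.\ prior with fixed $p$, the upper and lower limits of $T_2/n$ are both $(p/\ell)(1+\log(\ell/p))+o(p)$ as $p\to0$.

The same expression settles the second-order term in the zero-error model of M\'ezard and Toninelli \cite{mezard}. There the prior is i.i.d., the second stage tests all of $P\setminus D$ individually, and $\overline T$ denotes the least mean number of tests. For $p=n^{-\beta}$ with $\beta<1/2$, they placed the coefficient of $k$ in $\overline T-(k/\ell)\log(1/p)$ between $(1+\log\ell)/\ell=0.555\ldots$ and $2$. The lower value is the right one.

\begin{corollary}
If $p\to0$ and $k\ge n^{\Omega(1)}$, then $\overline T=(k/\ell)\big(1+\log(\ell/p)+o(1)\big)$.
\end{corollary}
\begin{proof}
The lower bound is proved for all $p\to0$ in \cite[Eqs.\ (34)--(35) of the arXiv version]{mezard}. For the upper bound, use Lemma~\ref{lem:dd} with $Q=\ell/p$. It gives $\E|P\setminus D|\le k/\ell+o(k)$ for typical $\K$. Atypical sets have total probability $e^{-\Omega(k^{1/3})}=o(1/n)$, so they add $o(1)$ to the mean. Some fixed design does at least as well as the average.
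\end{proof}

Two questions remain open. The first is the term of order $k$ in $T_2$ for $1<a<1/\log2$. Theorem~\ref{thm:lb} applies there, but the certification in Lemma~\ref{lem:dd}(c) does not, and confirming the defectives may cost up to $k$ further tests. The second is the exact value of $T_2/n$ at a fixed prevalence, which our results determine only up to $o(p)$.

\end{document}
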